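# A short proof of the complexity bounds for finite-sum minimax problems with one low-dimensional variable

Claude

*Autonomous unpublished manuscript*

Gladin and Borodich obtained separate oracle complexity bounds for composite finite-sum saddle point problems in which one group of variables has small dimension. Their algorithm applies Vaidya's cutting plane method to the small group and L-Katyusha to the large one, and their proof quotes the convergence theory of both methods. We prove the bounds for the same algorithm without quoting either theory. The main tool is an elementary inequality that certifies a lower bound on the minimum of the volumetric barrier. It lets one computation cover both the addition and the deletion of a constraint, with no self-concordance, no Hessian of the volumetric barrier and no estimate of how far the center moves. A single direct argument covers both versions of the inner method.

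Keywords: saddle point problems, cutting plane methods, volumetric barrier, variance reduction

## Introduction

Minimax problems

$$\min_{x\in\mathcal X}\max_{y}F(x,y)$$

with a low-dimensional $x$ and a high-dimensional $y$ arise, for example, as Lagrange duals of large problems with few constraints. When $F$ contains an average of many losses, it is natural to combine cutting planes in $x$ with variance reduction in $y$. The main result of [Gladin, Borodich, 2022], stated there as Theorems 4 and 5, bounds the number of calls that such a combination makes to each oracle.

The difficulty of that result lies in two quoted theorems. The first is the convergence of the method of [Vaidya, 1996], extended to inexact subgradients in [Gladin et al., 2021]. The simplified analyses in [Anstreicher, 1997; Bubeck, 2015] still rely on local second-order estimates for the volumetric barrier. Recent papers analyze modified barriers: a hybrid one, using self-concordance, in [Ene, Nguyen, 2026], and a regularized one in [Fan, Kim, 2026, Appendix A]. The second quoted theorem is the rate of L-Katyusha, which [Hanzely, Kovalev, Richtárik, 2020] derive from an accelerated coordinate method in a product space. A different scheme for a low-dimensional block is given in [Fomin, Gasnikov, 2026]. It avoids accurate inner solutions, but uses full gradients and centers of gravity.

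The present paper replaces both quoted theorems by short proofs. For the outer method, the closest work is [Fan, Kim, 2026], where the potential is already bounded below by a weighted logarithmic barrier. That bound, (12) below, is a determinant inequality of [Ball, 1989]. Our contribution is to turn it into the certificate of Lemma 2 and to construct one certificate for both kinds of step. For the inner method we use the Lyapunov technique of [Allen-Zhu, 2017; Kovalev, Horváth, Richtárik, 2020; Hanzely, Kovalev, Richtárik, 2020]. There we contribute only a choice of parameters that shortens the computation.

### *Preliminaries*

Norms are Euclidean. We write

$$D_\varphi(u,v):=\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle,\qquad \operatorname{prox}_\psi(v):=\operatorname*{argmin}_u\left\{\psi(u)+\tfrac12\|u-v\|^2\right\}.$$

A function is $L$-smooth if its gradient is $L$-Lipschitz. Beyond elementary linear algebra, convexity and probability, the proofs use only the following inequalities for convex $L$-smooth functions [Nesterov, 2018, Theorem 2.1.5]:

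$$\frac1{2L}\|\nabla\varphi(u)-\nabla\varphi(v)\|^2\le D_\varphi(u,v)\le\frac L2\|u-v\|^2.\tag{1}$$

### *Formulation of the problem*

The problem is

$$\min_{x\in\mathcal X}\max_{y\in\mathbb R^{n_y}}\big[F(x,y)=g(x)+f(x,y)-h(y)\big],\qquad f=\frac1m\sum_{i=1}^mf_i.\tag{2}$$

**Condition 1.**

1. *$\mathcal X\subset\mathbb R^{n_x}$ is compact and convex, and contains a ball of radius $r>0$.*
2. *$g+f$ is convex and continuous in $x$, and $h$ is convex.*
3. *In the variable $y$, each $f_i$ is concave, $f$ is $\mu$-strongly concave, and*

$$\frac1m\sum_{i=1}^m\|\nabla_yf_i(x,y)-\nabla_yf_i(x,y')\|^2\le2L_f\,D_{-f(x,\cdot)}(y,y')\quad\text{for all }x\in\mathcal X,\ y,\ y'.\tag{3}$$

**Condition 2.A.** *The proximal operators of positive multiples of $h$ are available.*

**Condition 2.B.** *$h$ is $L_h$-smooth, $L_h>0$.*

Remark 1. Inequality (3) is condition (7) of [Gladin, Borodich, 2022], with the sign corrected for a concave $f$. Add (3) to its copy with $y,y'$ exchanged and use Jensen's inequality. For $v=\nabla_yf(x,y)-\nabla_yf(x,y')$ this gives $\|v\|^2\le L_f\langle v,y'-y\rangle$. Hence $f$ is $L_f$-smooth in $y$, and $\kappa:=L_f/\mu\ge1$.

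The proofs also allow a closed $h$ that takes the value $+\infty$, provided it has a subgradient at the starting point $y^0$. Put

$$G(x):=\max_yF(x,y),\qquad G_*:=\min_{x\in\mathcal X}G(x),\qquad\Delta(x,y):=G(x)-F(x,y).$$

As a supremum of continuous convex functions, $G$ is convex and lower semicontinuous, so it attains its minimum. A random point $\hat x\in\mathcal X$ is an *$(\varepsilon,\sigma)$-solution* of (2) if $\mathbb P(G(\hat x)-G_*>\varepsilon)\le\sigma$.

Theorems 3 and 4 below give the bounds of Gladin and Borodich. Their printed statement for the smooth case needs two corrections, explained in Remark 3. Table 1 compares the proofs.

Table 1. Ingredients of the two proofs

| Step | [Gladin, Borodich, 2022] | This paper |
|---|---|---|
| Outer method | Vaidya's theory, quoted | one certificate (Lemmas 2 and 3) |
| Inexact cuts | two quoted results on $\delta$-subgradients | the inequality $F\le G$ |
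| Inner method | quoted rate, obtained from coordinate descent | one proximal inequality, averaged over three points |

## Outline of the Approach

The outer method maintains polytopes $P_k$, starting from $P_0\supseteq\mathcal X$, and proposes points $x_k$. Given a vector $c_k\ne0$, it either deletes a constraint or adds a constraint $c_k^\top x\ge\beta_k$ with $\beta_k<c_k^\top x_k$.

**Algorithm 1.** General scheme

Put $y:=y^0$. For $k=0,\dots,N-1$:

1. Obtain $x_k$ from the outer method.
2. If $x_k\notin\mathcal X$, take $c_k\neq0$ such that $c_k^\top(x-x_k)\ge0$ on $\mathcal X$.
3. If $x_k\in\mathcal X$, make $K$ steps of the inner method for $\max F(x_k,\cdot)$, starting from $y$. Call the result $y_k$, put $y:=y_k$, and take $c_k\in-\partial_xF(x_k,y_k)$. If $c_k=0$, leave the loop.
4. Make one step of the outer method with $c_k$.

Return the point $\hat x=x_k\in\mathcal X$ with the least value of $F(x_k,y_k)$.

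Step 2 is implicit in [Gladin, Borodich, 2022] and explicit in [Gladin et al., 2021]. Those papers return the iterate with the least value of $G$. That point is at least as good as $\hat x$, so our bounds hold for it too.

**Proposition 1.** *Let $B\ge\varepsilon$ satisfy $G-G_*\le B$ on $\mathcal X$. If the loop is left early, or if $P_N$ contains no ball of radius $r\varepsilon/(2B)$, then $\hat x$ exists and*

$$G(\hat x)-G_*\le\frac\varepsilon2+\sum_{k:\,x_k\in\mathcal X}\Delta(x_k,y_k).$$

The next lemma shows that $B$ exists and controls the warm starts in step 3. Fix $s\in\partial h(y^0)$, and put $\ell:=\sup_{x\in\mathcal X}\|\nabla_yf(x,y^0)-s\|$ and $\Omega:=\ell^2/\mu$.

**Lemma 1.** *The number $\Omega$ is finite, and $G$ is bounded on $\mathcal X$. For all $x,x'\in\mathcal X$ and $y\in\operatorname{dom}h$,*

$$\Delta(x,y^0)\le\Omega,\qquad\Delta(x',y)\le7\kappa\,\big(\Omega+\Delta(x,y)\big).$$

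All proofs not given in the text follow the references.

## The methods used

### *Vaidya's cutting plane method*

Write $n=n_x$. Let $P$ be a polyhedron with nonempty interior, given by constraints $s_i(x):=a_i^\top x-b_i\ge0$ whose normals $a_i$ are nonzero and span $\mathbb R^n$. At $x\in\operatorname{int}P$ define

$$H=\sum_i\frac{a_ia_i^\top}{s_i(x)^2},\qquad V(x)=\frac12\ln\det H,\qquad u_i=\frac{H^{-1/2}a_i}{s_i(x)},\qquad\sigma_i=\|u_i\|^2.$$

Here $V$ is the volumetric barrier and the $\sigma_i$ are the leverage scores. By construction,

$$\sum_iu_iu_i^\top=I,\qquad\sum_i\sigma_i=n.\tag{4}$$

Put $V_*(P):=\inf_{\operatorname{int}P}V$. If $P$ is bounded, then $V$ tends to infinity at the boundary and has a minimizer, the volumetric center. There the gradient $\nabla V=-H^{1/2}\sum_i\sigma_iu_i$ vanishes.

As in [Gladin, Borodich, 2022], fix any constants $0<\eta\le10^{-4}$ and $0<\gamma\le10^{-3}\eta$. That paper leaves the accuracy of centering unspecified. We call $x$ an *approximate center* if

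$$\Big\|\sum_i\sigma_iu_i\Big\|\le\lambda^{3/2},\qquad\lambda:=\min\{\gamma,\min_i\sigma_i\}.\tag{5}$$

This holds in a neighborhood of the exact center. Finding such a point requires no oracle calls.

**Algorithm 2.** Step $k$ of Vaidya's method

1. Let $x_k$ be an approximate center of $P_k$. Compute $H$ and the $\sigma_i$ at $x_k$.
2. If $\min_i\sigma_i<\gamma$, delete a constraint with the least $\sigma_i$.
3. Otherwise add the constraint $c_k^\top x\ge\beta_k$, where $\beta_k<c_k^\top x_k$ satisfies
$$\frac{c_k^\top H^{-1}c_k}{(c_k^\top x_k-\beta_k)^2}=\frac12\sqrt{\eta\gamma}.$$

The initial polytope has diameter $R$ and at most $n/\gamma$ constraints. The usual simplex and box both qualify.

The analysis rests on the following certificate: any positive weights that balance the normals give a global lower bound on $V$.

**Lemma 2.** *Let $x\in\operatorname{int}P$, and let $v_i>0$ satisfy $\sum_iv_ia_i/s_i(x)=0$. Then $P$ is bounded and, with the $\sigma_i$ taken at $x$,*

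$$V_*(P)\ge V(x)-\sum_i\frac{(\sigma_i-v_i)^2}{v_i}.$$

After one step of the method, the old leverage scores still almost balance the normals. A least squares correction makes the balance exact, which leads to the next lemma.

**Lemma 3.** *A step of Algorithm 2 keeps the polytope bounded. An addition increases $V_*$ by at least $3\gamma$, and a deletion decreases it by at most $\gamma$.*

**Theorem 1.** *For any nonzero vectors $c_k$, if $P_N$ contains a ball of radius $r'$, then*

$$N<\frac n\gamma\ln\frac{11R}{\sqrt\gamma\,r'}.$$

### *L-Katyusha*

Consider the minimization of $\varphi+\psi$ under the following condition.

**Condition 3.** *$\psi$ is proper, closed and convex. The function $\varphi=\mathbb E\varphi_\xi$ is $\mu$-strongly convex, where $\xi$ takes finitely many values, and*

$$\mathbb E\|\nabla\varphi_\xi(u)-\nabla\varphi_\xi(v)\|^2\le2L\,D_\varphi(u,v)\quad\text{for all }u,v.\tag{6}$$

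As in Remark 1, $\varphi$ is then $L$-smooth. Given $\rho\in(0,1]$, put

$$\theta=\min\left\{\frac12,\sqrt{\frac{\mu}{3L\rho}}\right\},\qquad\alpha=\frac{\rho\theta}2,\qquad\theta_1=\frac{\theta(1-\alpha)}{1-\theta\alpha},\qquad\theta_2=\frac1{2(1-\theta\alpha)}.$$

**Algorithm 3.** L-Katyusha

Start with $y=z=w\in\operatorname{dom}\psi$. Each step makes fresh independent random choices and computes

$$\begin{aligned}
q&=\theta_1z+\theta_2w+(1-\theta_1-\theta_2)y,\\
\hat g&=\nabla\varphi(w)+\nabla\varphi_\xi(q)-\nabla\varphi_\xi(w),\\
y^+&=\operatorname{prox}_{\psi/(3L)}\big(q-\hat g/(3L)\big),\\
z^+&=(1-\alpha)z+\alpha q+(y^+-q)/\theta,\\
w^+&=y\ \text{ with probability }\rho,\quad\text{and }w^+=w\text{ otherwise}.
\end{aligned}$$

This is the iteration of [Gladin, Borodich, 2022], where the parameters are left as inputs. Their inputs $(\eta,\beta,\gamma)$ for this method are set here to $\big(\frac1{3L},\,1-\alpha,\,\frac1{3L\theta}\big)$.

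**Theorem 2.** *Let Condition 3 hold, and put $\Phi:=\varphi+\psi-\min(\varphi+\psi)$. After $K$ steps from a point $y_{\rm start}$, the iterate $y$ satisfies*

$$\mathbb E\,\Phi(y)\le\frac3\rho\,e^{-\alpha K}\,\Phi(y_{\rm start}).$$

## Solving Saddle-Point Problems

Suppose that for every $x\in\mathcal X$ we have $h-f(x,\cdot)=\varphi+\psi$, where Condition 3 holds with the same $L$. Run Algorithm 1 with Algorithms 2 and 3 and with

$$N=\left\lceil\frac{n_x}\gamma\ln\frac{22RB}{\sqrt\gamma\,r\varepsilon}\right\rceil,\qquad\tilde\varepsilon=\frac{\varepsilon\sigma}{2N},\qquad K=\left\lceil\frac1\alpha\ln\frac{21\kappa(1+\Omega/\tilde\varepsilon)}\rho\right\rceil.\tag{7}$$

The inner accuracy $\tilde\varepsilon$ is the one prescribed in [Gladin, Borodich, 2022] for $\delta=\varepsilon/2$. The notation $\widetilde O$ hides the two logarithms in (7) and factors depending only on $\gamma$. Thus

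$$N=\widetilde O(n_x),\qquad K=\widetilde O\left(\frac1\rho+\sqrt{\frac L{\rho\mu}}\right).\tag{8}$$

**Proposition 2.** *Under Condition 1, the choice (7) makes $\hat x$ an $(\varepsilon,\sigma)$-solution of (2).*

It remains to choose $\varphi_\xi$ and $\psi$ and to count oracle calls. An outer step uses at most one subgradient of $g$ and $m$ subgradients $\nabla_xf_i$. An inner run uses $K$ proximal steps, $2K$ gradients $\nabla\varphi_\xi$, and on average at most $1+\rho K\le2\rho K$ full gradients $\nabla\varphi$. The counts below are expectations, as in the original paper. Remark 2 gives the high-probability version.

### *Proximal-friendly composite term*

Take $\psi=h$ and $\varphi_\xi=-f_i(x,\cdot)$ with $i$ uniform. Then (6) is (3), with $L=L_f$. For $\rho=1/m$, an inner run makes $O(K)$ oracle calls on average. Proposition 2 and (8) give the first main result.

**Theorem 3** (Theorem 4 of [Gladin, Borodich, 2022])**.** *Let Conditions 1 and 2.A hold, and let $\varepsilon>0$, $\sigma\in(0,1)$. Algorithm 1 finds an $(\varepsilon,\sigma)$-solution of (2) using $\widetilde O(n_x)$ subgradients of $g$, $\widetilde O(mn_x)$ subgradients $\nabla_xf_i$, and*

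$$\widetilde O\left(n_x\left(m+\sqrt{\frac{mL_f}\mu}\right)\right)$$

*evaluations of $\nabla_yf_i$ and of the proximal operator.*

### *Smooth composite term*

Take $\psi=0$, $L=L_f+L_h$ and $p=L_h/L$. With probability $p$ let $\varphi_\xi=h/p$. Otherwise let $\varphi_\xi=-f_i(x,\cdot)/(1-p)$ with $i$ uniform. The resulting method is Algorithm 4 of [Gladin, Borodich, 2022]. By (1) and (3), the left side of (6) is at most

$$\frac{2L_h}pD_h(u,v)+\frac{2L_f}{1-p}D_{-f(x,\cdot)}(u,v)=2L\,D_\varphi(u,v).$$

So Proposition 2 applies. On average the algorithm uses

$$O\big((1-p+m\rho)NK\big)\text{ gradients }\nabla_yf_i\quad\text{and}\quad O\big((p+\rho)NK\big)\text{ gradients }\nabla h.\tag{9}$$

For $\rho=p$ we have $pK=\widetilde O(1+\sqrt{L_h/\mu})$ and $1-p+mp=(m+L_f/L_h)p$. For $\rho=1/m$, substitute (8) into (9) and use $p\sqrt L\le\sqrt{L_h}$ and $\sqrt{L/m}\le\sqrt{L_f/m}+\sqrt{mL_h}$. This proves the second main result.

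**Theorem 4** (Theorem 5 of [Gladin, Borodich, 2022])**.** *Let Conditions 1 and 2.B hold, and let $\varepsilon>0$, $\sigma\in(0,1)$. Algorithm 1 finds an $(\varepsilon,\sigma)$-solution of (2) using $\widetilde O(n_x)$ subgradients of $g$ and $\widetilde O(mn_x)$ subgradients $\nabla_xf_i$. The numbers of evaluations of $\nabla_yf_i$ and $\nabla h$ are, respectively:*

- *for $\rho=p$,*
$$\widetilde O\left(n_x\Big(m+\frac{L_f}{L_h}\Big)\Big(1+\sqrt{\frac{L_h}\mu}\Big)\right)\quad\text{and}\quad\widetilde O\left(n_x\Big(1+\sqrt{\frac{L_h}\mu}\Big)\right);\tag{10}$$
- *for $\rho=1/m$,*
$$\widetilde O\left(n_x\Big(m+\sqrt{\frac{m(L_f+L_h)}\mu}\Big)\right)\quad\text{and}\quad\widetilde O\left(n_x\Big(m+\sqrt{\frac{L_f}{m\mu}}+\sqrt{\frac{mL_h}\mu}\Big)\right).\tag{11}$$

*If $L_h\ge\max\{\mu,L_f/m\}$, the bounds (10) are $\widetilde O(n_xm\sqrt{L_h/\mu})$ and $\widetilde O(n_x\sqrt{L_h/\mu})$.*

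Remark 2. Draw the random choices for all $NK$ inner steps in advance. The numbers of updates of $w$, of samples of $h$, and of samples of the $f_i$ are each a sum $S$ of independent Bernoulli variables. Since $\mathbb Ee^S\le e^{2\mathbb ES}$, Markov's inequality gives $\mathbb P\big(S>2\mathbb ES+\ln(1/\sigma)\big)\le\sigma$. After replacing $\sigma$ by $\sigma/4$, the accuracy and all the counts in Theorems 3 and 4 hold together with probability at least $1-\sigma$.

Remark 3. The printed Theorem 5 of [Gladin, Borodich, 2022] differs from Theorem 4 in two places.

First, it omits the factor $n_x$ in (11). This is a misprint: the factor appears in that paper's Table 1 and follows from its derivation.

Second, it states the short form of (10) without restricting $L_h$. Its derivation replaces $1-p+mp$ by $mp$ and $1+\sqrt{L_h/\mu}$ by $\sqrt{L_h/\mu}$, which assumes $L_h\gtrsim\max\{\mu,L_f/m\}$. Without a restriction, its estimate for the inner problem is false. For $m=1$, $h=0$ and $L_h=\mu$, it would minimize every $L_f$-smooth $\mu$-strongly convex function with $\widetilde O(1)$ gradients. In high dimension, methods that move in the span of the observed gradients need at least order $\sqrt{L_f/\mu}$ of them [Nesterov, 2018, Theorem 2.1.13]. The bounds (10) hold for every $L_h>0$.

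## Conclusion

The bounds of Gladin and Borodich follow from two elementary estimates: a certificate for the minimum of the volumetric barrier and an inequality for one proximal step. The argument keeps their algorithm and the whole range of Vaidya's parameters. It also accounts for approximate centers, infeasible centers and warm starts. Like the original theorems, it counts oracle calls. The number of Newton steps needed for recentering is a separate question, studied in [Vaidya, 1996; Anstreicher, 1997].

## Proofs

### *Proof of Proposition 1*

Shrink a ball of radius $r$ in $\mathcal X$ toward a minimizer of $G$ by the factor $\varepsilon/(2B)$. By convexity, the resulting ball $Z$ lies in $\mathcal X\subseteq P_0$, and $G\le G_*+\varepsilon/2$ on $Z$.

If the loop is completed, some $z\in Z$ violates an added constraint, so $c_k^\top(z-x_k)<0$ for some $k$. This $c_k$ cannot come from step 2. Hence $x_k\in\mathcal X$, and the subgradient inequality gives

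$$F(x_k,y_k)\le F(z,y_k)\le G(z)\le G_*+\varepsilon/2.$$

If the loop is left with $c_k=0$, the same inequalities hold for any $z\in Z$. The returned iterate has no larger value of $F$, and $G=F+\Delta$ with $\Delta\ge0$. ∎

### *Proof of Lemma 1*

Let $e_j$ be a coordinate vector. By concavity, the $j$th coordinate of $\nabla_yf(x,y^0)$ lies between $f(x,y^0+e_j)-f(x,y^0)$ and $f(x,y^0)-f(x,y^0-e_j)$. Both differences are continuous in $x$, so $\ell<\infty$.

Put $t=\|y-y^0\|$ and $T(x)=F(x,y)-F(x,y^0)$. Strong concavity gives

$$-\Delta(x,y)\le T(x)\le\ell t-\frac\mu2t^2\le\Omega-\frac\mu4t^2.$$

Maximizing $T(x)$ over $y$ shows that $0\le G(x)-F(x,y^0)\le\Omega$, so $G$ is bounded. The display also gives $\mu t^2\le4(\Omega+\Delta(x,y))$.

The terms with $h$ cancel in $T(x)-T(x')$. Concavity and smoothness of $f$ therefore give $T(x)-T(x')\le2\ell t+L_ft^2/2\le2\Omega+L_ft^2$. Thus

$$\Delta(x',y)=\Delta(x',y^0)-T(x')\le3\Omega+L_ft^2+\Delta(x,y)\le7\kappa\big(\Omega+\Delta(x,y)\big).\qquad∎$$

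### *Proof of Lemma 2*

Take $x'\in\operatorname{int}P$ and put $t_i=s_i(x')/s_i(x)>0$. The hypothesis gives $\sum_iv_i(t_i-1)=0$. This bounds every $t_i$ uniformly in $x'$, so $P$ is bounded.

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\sum_it_i^{-2}u_iu_i^\top$. By (4), $\sum_i\langle u_i,e_j\rangle^2=1$ for each $j$. Concavity of the logarithm gives

$$V(x')-V(x)=\frac12\sum_j\ln\sum_i\langle u_i,e_j\rangle^2t_i^{-2}\ \ge\ -\sum_i\sigma_i\ln t_i.\tag{12}$$

Add $\sum_iv_i(t_i-1)=0$ to the right side. Since $\ln t\le2(\sqrt t-1)$, each resulting term satisfies

$$v_i(t_i-1)-\sigma_i\ln t_i\ \ge\ v_i\Big(\sqrt{t_i}-\frac{\sigma_i}{v_i}\Big)^2-\frac{(\sigma_i-v_i)^2}{v_i}\ \ge\ -\frac{(\sigma_i-v_i)^2}{v_i}.\qquad∎$$

### *Proof of Lemma 3*

All quantities are evaluated at $x=x_k$, and primes refer to the new polyhedron $P'$. For the added or deleted constraint $a^\top x\ge b$, put $u=H^{-1/2}a/(a^\top x-b)$ and $\tau=\|u\|^2$. In an addition, $\lambda=\gamma$ and $\tau=\frac12\sqrt{\eta\gamma}\ge15\gamma$. In a deletion, $\lambda=\tau<\gamma$. In both cases,

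$$\lambda\le\min_i\sigma_i,\qquad\lambda\le\tau\le\tau^2/\lambda\le10^{-4}.\tag{13}$$

Let $J$ index the constraints common to $P$ and $P'$. With the upper sign for an addition, $H'=H^{1/2}(I\pm uu^\top)H^{1/2}\succ0$. The rank-one formulas for the determinant and the inverse give

$$V'(x)=V(x)+\frac12\ln(1\pm\tau),\qquad\sigma_i'=\sigma_i\mp\frac{\langle u_i,u\rangle^2}{1\pm\tau}\quad(i\in J).$$

An added constraint has score $\sigma_0'=\tau/(1+\tau)$. From $\langle u_i,u\rangle^2\le\sigma_i\tau$ and (4),

$$\sum_{i\in J}\frac{(\sigma_i'-\sigma_i)^2}{\sigma_i}\le4\tau\sum_{i\in J}\langle u_i,u\rangle^2\le4\tau^2.\tag{14}$$

We now construct the weights. Let $d=\sum_{i\in J}\sigma_iu_i$ in a deletion, and $d=\sum_{i\in J}\sigma_iu_i+\sigma_0'u$ in an addition. This vector differs from the sum in (5) by a vector of norm at most $\tau^{3/2}$, so $\|d\|\le2\tau^{3/2}$. The matrix $S=\sum_{i\in J}u_iu_i^\top$ equals $I$ or $I-uu^\top$, so $S\succeq I/2$. Put

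$$d_i=\langle S^{-1}d,u_i\rangle,\qquad v_i=\sigma_i-d_i\qquad(i\in J),$$

and give an added constraint the weight $v_0=\sigma_0'$. Since $\sum_{i\in J}d_iu_i=d$, these weights satisfy the linear equation of Lemma 2 for $P'$. By (13),

$$|d_i|\le4\tau^{3/2}\sqrt{\sigma_i}\le4\sqrt{\tau^3/\lambda}\;\sigma_i\le\frac{\sigma_i}2,\qquad\sum_{i\in J}d_i^2=\langle S^{-1}d,d\rangle\le8\tau^3.$$

In particular $v_i\ge\sigma_i/2>0$. Using (13) and (14),

$$\sum_i\frac{(\sigma_i'-v_i)^2}{v_i}\le4\sum_{i\in J}\frac{(\sigma_i'-\sigma_i)^2+d_i^2}{\sigma_i}\le16\tau^2+\frac{32\tau^3}\lambda\le\frac\tau{100}.$$

By Lemma 2, $P'$ is bounded. Since $V(x)\ge V_*(P)$, the lemma also gives

$$V_*(P')-V_*(P)\ge\frac12\ln(1\pm\tau)-\frac\tau{100}.$$

The right side is at least $\tau/5\ge3\gamma$ in an addition, and at least $-\tau\ge-\gamma$ in a deletion. ∎

### *Proof of Theorem 1*

Let $P_k$ have $m_k$ constraints. By Lemma 3, $V_*(P_k)-2\gamma m_k$ increases by at least $\gamma$ at every step. Since $\gamma m_0\le n$,

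$$\gamma N\le V_*(P_N)-V_*(P_0)+2n.$$

A constraint is added only when $\gamma m_k\le\sum_i\sigma_i=n$, so $m_N\le2n/\gamma$. At the center of a ball of radius $r'$ in $P_N$ we have $s_i\ge r'\|a_i\|$. The inequality of arithmetic and geometric means, applied at that point, gives

$$V_*(P_N)\le\frac n2\ln\frac{\operatorname{tr}H}n\le n\ln\frac{\sqrt{2/\gamma}}{r'}.$$

At any $x\in\operatorname{int}P_0$, the inequality $d^\top Hd\le1$ implies $|a_i^\top d|\le s_i(x)$ for all $i$. Then $x+d\in P_0$, so $\|d\|\le R$. Hence $H\succeq R^{-2}I$ and $V_*(P_0)\ge-n\ln R$. Combine the three bounds and use $\sqrt2\,e^2<11$. ∎

### *Proof of Theorem 2*

Consider one step, with expectations conditional on the past. Put $d=y^+-q$, $e=\hat g-\nabla\varphi(q)$ and $\bar z=(1-\alpha)z+\alpha q$. Then $\mathbb Ee=0$. A variance is at most the second moment, so (6) gives $\mathbb E\|e\|^2\le2LD_\varphi(w,q)$. The choice of $\theta_1,\theta_2$ and the update of $z$ say exactly that

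$$q=\theta\bar z+\tfrac12w+(\tfrac12-\theta)y,\qquad z^+=\bar z+d/\theta.\tag{15}$$

The proximal step gives $-\hat g-3Ld\in\partial\psi(y^+)$. Together with the smoothness of $\varphi$, this yields, for every $u\in\operatorname{dom}\psi$,

$$\begin{aligned}
\Phi(y^+)&\le\Phi(u)-D_\varphi(u,q)+\langle e+3Ld,\,u-q-d\rangle+\tfrac L2\|d\|^2\\
&\le\Phi(u)-D_\varphi(u,q)+\langle e+3Ld,\,u-q\rangle-\tfrac{3L}2\|d\|^2+\tfrac1{4L}\|e\|^2.
\end{aligned}$$

The second line uses $-\langle e,d\rangle\le\|e\|^2/(4L)+L\|d\|^2$.

Let $y_*$ minimize $\Phi$. Average this inequality over $u=y_*,w,y$ with weights $\theta,\frac12,\frac12-\theta$, and take expectations. By (15), the average of $u-q$ is $\theta(y_*-\bar z)$. The term $-\frac12D_\varphi(w,q)$ absorbs $\mathbb E\|e\|^2/(4L)$. With $A=3L\theta^2/2$, the terms containing $d$ are

$$3L\theta\langle d,y_*-\bar z\rangle-\tfrac{3L}2\|d\|^2=A\|\bar z-y_*\|^2-A\|z^+-y_*\|^2.$$

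Using $D_\varphi(y_*,q)\ge\frac\mu2\|q-y_*\|^2$ and $D_\varphi(y,q)\ge0$, we obtain

$$\mathbb E\big[\Phi(y^+)+A\|z^+-y_*\|^2\big]\le(\tfrac12-\theta)\Phi(y)+\tfrac12\Phi(w)+A\|\bar z-y_*\|^2-\tfrac{\theta\mu}2\|q-y_*\|^2.$$

Since $A\le\mu/(2\rho)$, we have $A\alpha\le\theta\mu/2$. By convexity of the squared norm, the last two terms together are therefore at most $(1-\alpha)A\|z-y_*\|^2$.

Put $C=(1+\theta)/(2\rho)$ and $\Psi=\Phi(y)+C\Phi(w)+A\|z-y_*\|^2$. As $\mathbb E\Phi(w^+)=(1-\rho)\Phi(w)+\rho\Phi(y)$,

$$\mathbb E\Psi^+\le\big(1-\tfrac\theta2\big)\Phi(y)+\big(C-\tfrac\theta2\big)\Phi(w)+(1-\alpha)A\|z-y_*\|^2\le(1-\alpha)\Psi.$$

The last step uses $\alpha\le\theta/2$ and $C\alpha\le\theta/2$. At the start, strong convexity gives $\Psi\le(1+C+1/\rho)\Phi(y_{\rm start})\le3\Phi(y_{\rm start})/\rho$. Iterating proves the theorem. ∎

### *Proof of Proposition 2*

For $j=1,\dots,N$, let $\Delta_j$ be the gap $\Delta(x_k,y_k)$ left by the $j$th inner run. Put $\Delta_j=0$ if that run does not take place, and put $\Delta_0=0$.

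By Lemma 1, run $j$ starts with a gap of at most $7\kappa(\Omega+\Delta_{j-1})$. Apply Theorem 2 conditionally on the history before this run. With $K$ from (7),

$$\mathbb E\Delta_j\le\tilde\varepsilon\,\frac{\Omega+\mathbb E\Delta_{j-1}}{\Omega+\tilde\varepsilon}.$$

By induction, $\mathbb E\Delta_j\le\tilde\varepsilon$ for all $j$. Theorem 1 and the choice of $N$ ensure that Proposition 1 applies to every outcome. Markov's inequality now gives

$$\mathbb P\big(G(\hat x)-G_*>\varepsilon\big)\le\mathbb P\Big(\sum_j\Delta_j>\frac\varepsilon2\Big)\le\frac{2N\tilde\varepsilon}\varepsilon=\sigma.\qquad∎$$
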